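# What joint distribution optimal transport learns in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint distribution optimal transport (JDOT) trains a target predictor by minimizing a Wasserstein loss between two empirical measures. In dimension $d$, this loss approaches its population value only when the sample size $n$ is exponential in $d$. We ask what its minimizer estimates before that point. For features with Gaussian noise, and every $n$ between a polynomial in $d$ and $e^{o(d)}$, we expand the loss finely enough to answer. With its default weight, JDOT first matches the distribution of its predictions to that of the source labels, and then aligns conditional means. In least squares regression, it therefore converges to the normalized source covariance $\mathrm{Cov}(X,Y)$, which in general differs from the predictor given by the transport map. We also compute the limiting trajectory of its block coordinate descent. With no shift and no noise, the descent can lead from the exact solution to a predictor worse than zero. For two Gaussian classes, by contrast, JDOT reaches the target Bayes error from polynomially many samples, provided that the source and target mean directions form an acute angle.

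## 1 Introduction

Unsupervised domain adaptation seeks a predictor for an unlabeled target domain, using labels from a related source domain. Optimal transport offers a natural way to relate the two: one couples the samples and carries the labels along the coupling [2]. Courty, Flamary, Habrard and Rakotomamonjy [1] made the predictor part of the transport problem. Their method, JDOT, charges each matched pair both for its distance and for the disagreement between the source label and the target prediction. It has since been extended to deep networks [3], multiple sources [4] and unbalanced minibatches [5].

The justification of JDOT in [1] compares the empirical loss with the population loss. This comparison relies on the convergence of empirical measures in Wasserstein distance, whose rate is $n^{-1/d}$ [6]. Known ways around this rate change the estimator, by fitting a linear Monge map [7] or by projecting the data [8]. JDOT itself is nevertheless run on features with thousands of coordinates, where the distance between matched points is almost entirely sampling noise.

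This leaves a question which, to our knowledge, has not been asked. *When the JDOT loss is far from its population value, does its minimizer still converge, and to what?* A large error in the loss does not settle the matter, since most of that error may be the same for all predictors.

**Contributions and outline.** We answer this question for features with Gaussian noise (Section 2). Our main result is an expansion of the empirical loss for general label losses and for predictors that include networks of bounded width (Section 3). The squared distances in the loss are of order $d$, and the expansion resolves their contribution to $o(1)$. We deduce the limit of the estimator in regression and in two-class classification, and we determine the trajectory of the JDOT algorithm in regression (Section 4). Section 5 works out two examples. Proofs are in the appendix.

## 2 Joint distribution Optimal Transport in high dimension

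We observe i.i.d. source pairs $(X_i,Y_i)_{i\le n}$ and, independently, i.i.d. target features $(X'_j)_{j\le n}$ in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A random vector $U$ is $K$-subgaussian if $\mathbb E\exp(\langle v,U\rangle^2/K^2)\le2$ for all unit $v$. The number $K$ is fixed, and $c,C>0$ denote constants that depend only on $K$.

### 2.1 The JDOT loss

For a label loss $\mathcal L$ and a weight $\alpha>0$, JDOT minimizes
$$
\hat J(f)=\min_{\gamma}\sum_{i,j}\gamma_{ij}\Big(\alpha|X_i-X'_j|^2+\mathcal L(Y_i,f(X'_j))\Big),
$$
where $\gamma$ ranges over couplings of the uniform weights. By Birkhoff's theorem,
$$
\hat J(f)=\alpha\hat S-\max_{\pi}\frac1n\sum_i\Big(2\alpha\langle X_i,X'_{\pi(i)}\rangle-\mathcal L(Y_i,f(X'_{\pi(i)}))\Big). \tag{1}
$$
Here $\pi$ is a permutation, and $\hat S=\frac1n\sum_i(|X_i|^2+|X'_i|^2)$ does not depend on $f$.

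### 2.2 Data and hypothesis class

**(H1) Data.** The two domains are
$$
X=M_sY+A^{1/2}Z,\qquad X'=M_tY'+B^{1/2}Z',
$$
with $Y,Z,Y',Z'$ independent and $Z,Z'\sim\mathcal N(0,I_d)$. The source label $Y$ and the hidden vector $Y'$ are $K$-subgaussian and have dimension at most $K$. The matrices $M_s,M_t,A,B$ have norm at most $K$, and $\operatorname{tr}(AB)\ge d/K$.

**(H2) Predictors.** The class $\mathcal H$ consists of the maps $f(x)=h_\omega(\Theta^\top x)$ with $\|\Theta\|\le K$ and $|\omega|\le1$. The dimensions of $\Theta^\top x$, $\omega$ and $f(x)$ are at most $K$. Each $h_\omega$ is $K$-Lipschitz, with $|h_\omega(0)|\le K$ and $|h_\omega(v)-h_{\omega'}(v)|\le K(1+|v|)|\omega-\omega'|$.

**(H3) Loss.** For all label–prediction pairs $z,z'$,
$$
0\le\mathcal L(z)\le K(1+|z|^2),\qquad |\mathcal L(z)-\mathcal L(z')|\le K(1+|z|+|z'|)^2|z-z'|.
$$

Assumption (H1) covers Gaussian linear regression, and Gaussian classes that share a covariance within each domain. It imposes no closeness between the domains. Assumptions (H2) and (H3) cover linear models, networks of bounded width and weights, and the squared, hinge and squared hinge losses.

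**Choice of $\alpha$.** Three quantities measure the errors below:
$$
r=\sqrt{\frac{\log n}{d}},\qquad \rho=r\log^2\frac1r,\qquad \zeta=(1+\alpha\sqrt d)\sqrt{\frac{d\log^3n}{n}}.
$$
Our limits are taken in probability, in the regime
$$
d\to\infty,\qquad \alpha\le1,\qquad n\gg\Big(d^2+\frac d{\alpha^2}\Big)\log^3n,\qquad \log n\ll d. \tag{R}
$$
In this regime $\rho\to0$ and $\zeta=o(\alpha)$. We call $\alpha$ *small* if $\alpha\sqrt{d\log n}\to0$.

All our estimates are uniform in $\alpha$, so it may depend on the data. The default of [1], $\alpha=1/\max_{i,j}|X_i-X'_j|^2$, is of order $1/d$ with probability tending to one. It is small and satisfies (R) whenever $d^3\log^3d\ll n\le e^{o(d)}$.

**Relation to other minimum Wasserstein estimators.** The consistency of these estimators in fixed dimension is well understood [9]. In high dimension, Arora et al. [10] show that the Wasserstein loss does not generalize from polynomially many samples. Feizi et al. [11] establish exponentially slow convergence for a quadratic Wasserstein generative model with Gaussian data. These are the closest results we know. We work in the range where they show that the loss is uninformative about its population value, and we identify the estimator there.

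**Relation to Knothe transport and to clustering.** When one part of a transport cost dominates, the optimal plan is selected in stages [12]. For JDOT at the population level, the second stage would transport entire conditional distributions of the features. We find that only their means survive in high dimension. For two classes and the squared loss, the first stage is the clustering criterion of Davis, Díaz and Wang [13]. The fact that it selects Fisher's direction up to sign is due to them.

## 3 An Expansion of the JDOT Loss

Let $\nu_s$ be the law of $Y$ and $\nu_f$ the law of $f(X')$. The cost of matching labels to predictions, with the features ignored, is
$$
\mathcal T(\nu)=\min_{\gamma\in\Pi(\nu_s,\nu)}\int\mathcal L\,d\gamma .
$$
The features enter through the following quantity.

**Definition (Centroid alignment).** For $\gamma\in\Pi(\nu_s,\nu_f)$, let
$$
\mathcal A(f,\gamma)=\int\big\langle\,\mathbb E[X\mid Y=y],\ \mathbb E[X'\mid f(X')=w]\,\big\rangle\,d\gamma(y,w).
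$$

In classification, this compares the center of each source class with the center of the target points assigned to that class.

**Theorem 3.1.** *Assume (H1)–(H3), $d\ge C$ and $d^2\le n\le e^{cd}$. There are deterministic functionals $\Gamma_\alpha$ and deterministic couplings $\gamma_{\alpha,f}\in\Pi(\nu_s,\nu_f)$ with the following properties. With probability at least $1-C/n$, simultaneously for all $f\in\mathcal H$ and $\alpha\in(0,1]$,*
$$
\Big|\hat J(f)-\alpha\hat S-\Gamma_\alpha(\nu_f)+2\alpha\,\mathcal A(f,\gamma_{\alpha,f})\Big|\le C(\alpha\rho+\zeta). \tag{2}
$$
*Moreover,*
$$
\big|\Gamma_\alpha(\nu_f)-\mathcal T(\nu_f)\big|+\Big|\int\mathcal L\,d\gamma_{\alpha,f}-\mathcal T(\nu_f)\Big|\le C\big(\alpha\sqrt{d\log n}+n^{-c}\big). \tag{3}
$$

The proof is in Appendix A. For small $\alpha$ in regime (R), the theorem describes a selection in two stages. First, a minimizer must nearly minimize $\mathcal T(\nu_f)$, which only involves the distribution of its predictions. Second, among predictors with that same distribution, it must nearly maximize the centroid alignment. By (3), the alignment is computed along a nearly optimal coupling of labels and predictions.

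The difference $\Gamma_\alpha-\mathcal T$ can be much larger than the alignment term, and we never compute it. It is exactly the same for any two predictors with the same output law, so it cancels when they are compared.

## 4 Learning with Joint Distribution OT in high dimension

We now take scalar labels, the squared loss and $f(x)=\langle\theta,x\rangle$. We let $\hat\theta$ be any minimizer of $\hat J$ over $\mathbb R^d$, and write $\|v\|_B^2=v^\top Bv$. The statements remain true with a ridge penalty $\lambda|\theta|^2$ if $\lambda=o(\alpha)$, since its effect is absorbed by the error terms.

**Estimating $f$ for least squares regression.** Let $(X,Y)$ be centered and jointly Gaussian, with $\mathbb EY^2=1$, feature covariance $\Sigma$ and $m_s=\mathrm{Cov}(X,Y)$. Let $X'\sim\mathcal N(0,B)$. Suppose that the eigenvalues of $\Sigma$ and $B$ lie in $[1/K,K]$ and that $|m_s|\ge1/K$. After enlarging $K$, this is (H1) with $M_s=m_s$, $A=\Sigma-m_sm_s^\top$ and $M_t=0$. Define
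$$
\theta_\circ=\frac{m_s}{\|m_s\|_B}.
$$

**Theorem 4.1.** *In regime (R), the distance from $\hat\theta$ to the segment $[0,\theta_\circ]$ tends to zero. If $\alpha$ is small, then $|\hat\theta-\theta_\circ|\to0$.*

To compare this with the population problem, take noiseless labels $Y=\langle\beta,X\rangle$. Let $T$ be the symmetric matrix of the Monge map from source to target. For every $\alpha$, the unique population minimizer is $T^{-1}\beta$, because it alone attains both the minimal feature cost and zero label cost. The empirical minimizer points instead in the direction $\Sigma\beta$. This direction does not depend on the target distribution, and tuning $\alpha$ within (R) only changes the length of the estimate.

When the two directions agree, JDOT escapes the curse of dimensionality. For example, if $\Sigma=B=I_d$, the choice $\alpha=1/(\sqrt d\log n)$ recovers $\beta$ for all $d^2\log^5d\ll n\le e^{o(d)}$. The label term is essential here: the proof shows that $\hat\theta\to0$ if $\alpha$ stays bounded away from zero.

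**Optimization procedure.** The algorithm of [1] is a block coordinate descent (BCD). Given $\theta^k$, it computes an optimal plan, and then obtains $\theta^{k+1}$ by least squares on the transported labels. The guarantee in [1] is that its limit points are critical. In the regression model above, we can follow its whole trajectory.

Write the starting point as
$$
\frac{\theta^0}{\|\theta^0\|_B}=\chi_0\,\theta_\circ+\sqrt{1-\chi_0^2}\;\theta_\perp,\qquad \|\theta_\perp\|_B=1,\quad \theta_\perp^\top B\,\theta_\circ=0.
$$

**Theorem 4.2.** *Assume (R), with $\alpha$ small and $n\gg d\alpha^{-4}\log^3n$. Let $\theta^0$, which may depend on the data, satisfy $1/K\le|\theta^0|\le K$ and $\chi_0\ge-1+1/K$. Put*
$$
\chi_k=\tanh\big(\operatorname{artanh}\chi_0+\alpha k\,\|m_s\|_B\big),
$$
*with $\chi_k=1$ if $\chi_0=1$. Then the BCD iterates satisfy*
$$
\sup_{k\ge1}\Big|\theta^k-\chi_k\,\theta_\circ-\sqrt{1-\chi_k^2}\;\theta_\perp\Big|\longrightarrow0 .
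$$

The first iteration fixes the variance of the predictions. The later ones turn the predictor toward $\theta_\circ$, over a number of steps of order $1/\alpha$. In particular, although the loss is not convex, BCD reaches any fixed neighborhood of its global minimizer.

**Estimating $f$ for classification.** Let $Y$ and $Y'$ be uniform on $\{-1,1\}$, and let
$$
X=m_sY+A^{1/2}Z,\qquad X'=m_tY'+B^{1/2}Z'.
$$
Suppose that the eigenvalues of $A$ and $B$ lie in $[1/K,K]$, that $|m_s|,|m_t|\le K$, and that $|\langle m_s,m_t\rangle|\ge1/K$. The target Bayes error is $\Phi(-s_*)$, where $s_*^2=m_t^\top B^{-1}m_t$ and $\Phi$ is the standard normal distribution function.

**Theorem 4.3.** *Assume (R), with $\alpha$ small, and let $\varepsilon=\operatorname{sign}\langle m_s,m_t\rangle$. Then*
$$
\Big|\frac{\hat\theta}{\|\hat\theta\|_B}-\varepsilon\,\frac{B^{-1}m_t}{s_*}\Big|\to0 .
$$
*The classifier $\operatorname{sign}\langle\hat\theta,x\rangle$ therefore has target error $\Phi(-\varepsilon s_*)+o(1)$.*

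Here the first stage finds the two target clusters, and the second decides which label each receives. No transport map is assumed to preserve the labels, and the two covariances are unrelated. The angle between the means alone decides whether JDOT returns the Bayes classifier or its opposite.

## 5 Illustration on simple examples

The numbers in this section are the limits given by the theorems. They are not simulations.

**Regression without shift or noise.** Take
$$
\Sigma=B=\operatorname{diag}(16,1,\dots,1),\qquad \beta=\tfrac1{\sqrt{17}}\big(\tfrac14,4,0,\dots,0\big),
$$
with labels $\langle\beta,x\rangle$ in both domains. Ordinary least squares on the source recovers $\beta$ exactly, and the zero predictor has risk $1$. We have $\theta_\circ=(1,1,0,\dots,0)/\sqrt{17}$ and $\|m_s\|_B=4$. Starting BCD at $\theta^0=\beta$ gives $\chi_0=8/17$, and the target risk $\|\theta^k-\beta\|_B^2$ evolves as follows.

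| $\alpha k$ | 0 | 0.1 | 0.25 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|---|---|
| Target risk | 0 | 0.10 | 0.40 | 0.79 | 1.02 | $18/17$ |

The JDOT loss never increases along this path, yet the risk ends above that of the zero predictor. By Theorem 4.1, no choice of $\alpha$ in (R) brings the limiting risk of $\hat\theta$ below $(15/17)^2\approx0.78$.

**Classification with a large shift.** Take $A=I_d$ and $m_s=(1,0,\dots,0)$, with $B=\operatorname{diag}(16,\frac14,1,\dots,1)$ and $m_t=(1,1,0,\dots,0)$. The source Bayes classifier has target error $\Phi(-1/4)\approx40\%$. JDOT attains the target Bayes error, about $2.2\%$. It does so mainly through the second coordinate, which carries no information in the source domain.

## 6 Discussion and conclusion

From polynomial to subexponential sample sizes, JDOT has a well-defined limit, which can differ from its population minimizer. The method matches label distributions and aligns centroids. This yields the Bayes classifier for two Gaussian target classes, and a systematic bias in regression with anisotropic features. In regression, the number of BCD iterations acts as a tuning parameter.

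Our proofs use Gaussian noise, equal sample sizes and $n\ge d^2$. In particular, they do not cover the experiments of [1] in which $n<d$. We do not claim that the polynomial sample sizes are optimal. Other open points are the behavior of BCD in classification, and the passage from $\theta_\circ$ to the population minimizer once $\log n$ is comparable to $d$.

## Appendix A. Proof of Theorem 3.1

The standard results (D1)–(D4) used below are stated in Appendix D. For a random $n\times n$ array $(w_{ij})$, put
$$
V[w_{ij}]=\mathbb E\max_\pi\frac1n\sum_iw_{i\pi(i)}.
$$
If $Z_i,Z'_j$ are independent standard Gaussian vectors, then for every matrix $N$,
$$
V\big[\,|Z_i^\top NZ'_j|\,\big]\le\mathbb E\max_j|Z_1^\top NZ'_j|\le\|N\|_F\sqrt{2\log 2n}. \tag{4}
$$

### A.1 Centered perturbations of low rank

The key step shows that an optimal matching gains almost nothing from a few additional centered coordinates, whatever the rest of the score is.

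**Lemma A.1.** *Let $\|N\|\le K$, $\|N\|_F^2\ge d/K$ and $2\le n\le e^{cd}$. Let $Z_i,Z'_j$ be independent standard Gaussian vectors. Let $a_{ij}$ be integrable, and let $u_i,v_j\in\mathbb R^m$ be $K$-subgaussian, with $m\le K$. Suppose that, for some $\sigma$-field $\mathcal G$:*

- *all $a_{ij}$, $v_j$ and $Z'_j$ are $\mathcal G$-measurable;*
- *given $\mathcal G$, the $u_i$ are independent and centered;*
- *$(N^\top Z_i)_i$ is independent of $(\mathcal G,(u_i)_i)$.*

*Then*
$$
0\le V\big[a_{ij}+Z_i^\top NZ'_j+\langle u_i,v_j\rangle\big]-V\big[a_{ij}+Z_i^\top NZ'_j\big]\le C\rho .
$$
*The same holds with the roles of rows and columns exchanged.*

*Proof.* The lower bound is Jensen's inequality. We prove the upper bound in three steps.

*Truncation.* Let $\tau=C\sqrt{\log(1/r)}$. Obtain $\bar v_j$ by clipping the coordinates of $v_j$ to $[-\tau,\tau]$. Obtain $\bar u_i$ by clipping $u_i$ in the same way and subtracting the conditional mean given $\mathcal G$. Both $u_i-\bar u_i$ and $v_j-\bar v_j$ have $L^2$ norm at most $Ce^{-c\tau^2}\le Cr$. By the Cauchy–Schwarz inequality, applied for each permutation, replacing $(u,v)$ by $(\bar u,\bar v)$ changes $V$ by at most $Cr$.

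*Gaussian domination.* A centered variable in $[-2\tau,2\tau]$ is dominated in convex order by a uniform sign times $2\tau$. The latter is dominated by $\sqrt{2\pi}\,\tau$ times a standard Gaussian, as one sees by conditioning on the sign of the Gaussian. Hence, for convex $\psi$ on $\mathbb R^m$ and $g\sim\mathcal N(0,I_m)$, we have conditionally on $\mathcal G$
$$
\mathbb E\psi(\bar u_i)\le\frac1m\sum_l\mathbb E\psi(m\bar u_{il}\mathbf e_l)\le\frac1m\sum_l\mathbb E\psi(C\tau g_l\mathbf e_l)\le\mathbb E\psi(C\tau g),
$$
where $(\mathbf e_l)$ is the canonical basis. The maximum over $\pi$ is convex in each $\bar u_i$. So $V$ can only increase when we replace the $\bar u_i$, one at a time, by independent vectors $C\tau g_i$.

*Comparison.* Let $\mathcal E\in\mathcal G$ be the event that $|N(Z'_j-Z'_l)|^2\ge d/K$ for all $j\ne l$. By (D2), $\mathbb P(\mathcal E^c)\le n^2e^{-d/(16K^3)}\le Cr$. Given $\mathcal G$, consider the centered Gaussian processes
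$$
P_\pi=\sum_iZ_i^\top NZ'_{\pi(i)},\qquad Q_\pi=P_\pi+C\tau\sum_i\langle g_i,\bar v_{\pi(i)}\rangle .
$$
Take two permutations. A row on which they agree contributes nothing to the variance of either increment. A row that they send to $j\ne l$ contributes $|N(Z'_j-Z'_l)|^2$ for $P$, and at most $C\tau^4$ more for $Q$. On $\mathcal E$, the increments of $Q$ therefore have variance at most that of the increments of $(1+\delta)P$, where $\delta=C\tau^4/d$.

Write $a_\pi=\sum_ia_{i\pi(i)}$. On $\mathcal E$, (D1) gives, conditionally on $\mathcal G$,
$$
\mathbb E\max_\pi(a_\pi+Q_\pi)\le\mathbb E\max_\pi\big(a_\pi+(1+\delta)P_\pi\big)\le\mathbb E\max_\pi(a_\pi+P_\pi)+\delta\,\mathbb E\max_\pi|P_\pi| .
$$
On $\mathcal E^c$ we use the conditional bound $\mathbb E\max_\pi|Q_\pi-P_\pi|\le Cn\tau^2$. Divide by $n$, take expectations and apply (4). The total increase is at most
$$
Cr+C\delta\sqrt{d\log n}+C\tau^2r\le C\rho.\qquad\square
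$$

### A.2 Separating the noise from the predictor

Fix $f=h_\omega(\Theta^\top\cdot)$ and $\alpha$. Put $N=A^{1/2}B^{1/2}$, so that $\|N\|_F^2=\operatorname{tr}(AB)$. Put also
$$
W_j=f(X'_j),\qquad \mathcal L_{ij}=\mathcal L(Y_i,W_j),\qquad g_{ij}=\big\langle M_sY_i,\mathbb E[X'_j\mid W_j]\big\rangle .
$$
Let $\Xi_{ij}=\tilde Z_i^\top N\tilde Z'_j$, where $\tilde Z_i,\tilde Z'_j$ are new standard Gaussian vectors, independent of everything else.

**Lemma A.2.** $\ \big|V[2\alpha\langle X_i,X'_j\rangle-\mathcal L_{ij}]-V[2\alpha\Xi_{ij}+2\alpha g_{ij}-\mathcal L_{ij}]\big|\le C\alpha\rho$.

*Proof.* Divide all scores by $2\alpha$. Define three orthogonal projections of bounded rank:

- $Q$ onto the range of $B^{1/2}\Theta$;
- $Q'$ onto the sum of the ranges of $Q$ and $B^{1/2}M_s$;
- $P$ onto the sum of the ranges of $A^{1/2}M_t$ and $NQ$.

Let $N_1=(I-P)N$ and $N_2=N_1(I-Q')$. Then $N_1Q=0$. Both matrices have squared Frobenius norm at least $d/K-C$, so Lemma A.1 applies to them with a larger $K$. Note that $W_j$ is a function of $(Y'_j,QZ'_j)$, and $M_s^\top X'_j$ is a function of $(Y'_j,Q'Z'_j)$.

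*Rows.* We have
$$
\langle X_i,X'_j\rangle=\langle M_sY_i,X'_j\rangle+Z_i^\top N_1Z'_j+\langle PZ_i,PA^{1/2}X'_j\rangle .
$$
Apply Lemma A.1 with $u_i=PZ_i$, and with $\mathcal G$ generated by the source labels and all target variables. It removes the last term at a cost of at most $C\rho$.

*Columns.* Since $N_1Q=0$, the two remaining terms add up to
$$
g_{ij}+Z_i^\top N_2Z'_j+\big\langle(Q'-Q)N_1^\top Z_i,(Q'-Q)Z'_j\big\rangle+\big\langle Y_i,M_s^\top(X'_j-\mathbb E[X'_j\mid W_j])\big\rangle .
$$
Let $\mathcal G$ be generated by all source variables and the $W_j$. The vectors
$$
\big((Q'-Q)Z'_j,\ M_s^\top(X'_j-\mathbb E[X'_j\mid W_j])\big)
$$
are subgaussian and lie in a space of bounded dimension. Given $\mathcal G$, they are independent and centered. These vectors and the $W_j$ are functions of $(Y'_j,Q'Z'_j)_j$, which is independent of $(N_2Z'_j)_j$. The column version of Lemma A.1 thus removes the last two terms.

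*Restoring $N$.* The remaining score is $Z_i^\top N_2Z'_j+g_{ij}-\mathcal L_{ij}/2\alpha$. Its first term is independent of $(Y_i,W_j)_{i,j}$, so we may replace it by $\tilde Z_i^\top N_2\tilde Z'_j$. Two more applications of Lemma A.1 finish the proof. The one with centered vectors $Q'\tilde Z'_j$ changes $N_2$ into $N_1$, and the one with $P\tilde Z_i$ changes $N_1$ into $N$. $\square$

### A.3 Concentration

Let $\hat F$ be the maximum in (1), and let $w_{ij}=2\alpha\langle X_i,X'_j\rangle-\mathcal L_{ij}$.

**Lemma A.3.** *With probability at least $1-C/n$, we have $|\hat F-\mathbb E\hat F|\le C\zeta$ for all $f\in\mathcal H$ and $\alpha\in(0,1]$.*

*Proof.* Let $\mathcal E_0$ be the event that $|X_i|\le C\sqrt d$ and $|Y_i|\le C\sqrt{\log n}$ for all $i$. It has probability at least $1-C/n$. Fix $(f,\alpha)$ and put $\Lambda=(1+\alpha\sqrt d)\log n$.

Condition on a source sample in $\mathcal E_0$. The variable $D_j=\max_i|w_{ij}|$ depends only on $X'_j$, and it has subexponential norm at most $C\Lambda$. Resampling $X'_j$ changes $\hat F$ by at most $1/n$ times the sum of the old and new values of $D_j$. The Doob martingale of $\hat F$ in the target sample thus has increments bounded by $(D_j+\mathbb ED_j)/n$.

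The same argument applies to $\mathbb E[\hat F\mid\text{source}]$ as a function of the source sample. There $D_j$ is replaced by
$$
\mathbb E\big[\max_j|w_{ij}|\ \big|\ X_i,Y_i\big]\le C\big(\alpha|X_i|\sqrt{\log n}+|Y_i|^2+\log n\big),
$$
which also has subexponential norm at most $C\Lambda$.

In both martingales, each increment has conditional moment generating function at most $\exp(C\lambda^2\Lambda^2/n^2)$ for $|\lambda|\le cn/\Lambda$. Chernoff's bound gives
$$
\mathbb P\big(\mathcal E_0,\ |\hat F-\mathbb E\hat F|>C\Lambda\sqrt{s/n}\big)\le4e^{-s},\qquad 0<s\le n.
$$
Take $s=Cd\log n$ and a union bound over an $n^{-3}$-net of the parameters $(\alpha,\omega,\Theta)$, which has at most $n^{Cd}$ points.

With probability at least $1-C/n$, we also have $\max_j|X'_j|\le C\sqrt d$. Then $\hat F$ is $Cd^{3/2}$-Lipschitz in the parameters, and so is $\mathbb E\hat F$. This extends the bound from the net to all parameters. $\square$

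Combining (1) with Lemmas A.2 and A.3 gives, uniformly in $f$ and $\alpha$,
$$
\hat J(f)=\alpha\hat S-V[2\alpha\Xi_{ij}+2\alpha g_{ij}-\mathcal L_{ij}]+O(\alpha\rho+\zeta). \tag{5}
$$

### A.4 End of the proof

Define $\Gamma_\alpha(\nu_f)=-V[2\alpha\Xi_{ij}-\mathcal L_{ij}]$. Since $\Xi$, $(Y_i)$ and $(W_j)$ are independent, this depends on $f$ only through $\nu_f$.

For $l\in\{0,1\}$, let $\pi_l$ be an optimal permutation for the score $2\alpha\Xi_{ij}+2l\alpha g_{ij}-\mathcal L_{ij}$. Put
$$
\gamma_l=\mathbb E\,\frac1n\sum_i\delta_{(Y_i,W_{\pi_l(i)})}\in\Pi(\nu_s,\nu_f).
$$
Testing each problem with the optimal permutation of the other gives
$$
2\alpha\mathcal A(f,\gamma_0)\le V[2\alpha\Xi_{ij}+2\alpha g_{ij}-\mathcal L_{ij}]+\Gamma_\alpha(\nu_f)\le2\alpha\mathcal A(f,\gamma_1).
$$
As $\mathcal A$ is linear in $\gamma$, the middle term equals $2\alpha\mathcal A(f,\gamma_{\alpha,f})$ for some convex combination $\gamma_{\alpha,f}$ of $\gamma_0$ and $\gamma_1$. With (5), this proves (2).

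To prove (3), let $\mathcal T_n=-V[-\mathcal L_{ij}]$. We have $V[|\Xi_{ij}|]\le C\sqrt{d\log n}$ by (4), and $V[|g_{ij}|]\le C$ by Cauchy–Schwarz. Hence $\Gamma_\alpha(\nu_f)$ and both integrals $\int\mathcal L\,d\gamma_l$ are within $C\alpha\sqrt{d\log n}$ of $\mathcal T_n$.

Finally, $\mathcal T_n$ is the expected optimal cost between empirical versions of $\nu_s$ and $\nu_f$. Glue an optimal plan for either the empirical or the population problem to $W_2$-optimal couplings between each law and its empirical version. By (H3), Cauchy–Schwarz and (D3), this gives $|\mathcal T_n-\mathcal T(\nu_f)|\le Cn^{-c}$. $\square$

## Appendix B. Proofs of Theorems 4.1 and 4.3

We fix a sequence of samples in the high-probability events of Appendix A and (D4), so that the arguments are deterministic. The minimizer $\hat\theta$ is the least squares fit of some permutation of the labels. Therefore
$$
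\frac1n\sum_j\langle\hat\theta,X'_j\rangle^2\le\frac1n\sum_iY_i^2=1+o(1),
$$
and (D4) gives $\|\hat\theta\|_B\le1+o(1)$. In particular $\hat\theta$ lies in a fixed ball, on which Theorem 3.1 applies.

**Proof of Theorem 4.1.** Put $t=\|\theta\|_B$ and $\chi=\theta^\top B\theta_\circ/t\in[-1,1]$, with $\chi=0$ if $\theta=0$. For $\theta\neq0$ we have $W_j=tG_j$ with $G_j$ standard Gaussian, and $\mathbb E[X'_j\mid W_j]=G_jB\theta/t$. Thus $g_{ij}=\|m_s\|_B\,\chi\,Y_iG_j$, and (5) becomes
$$
\hat J(\theta)=\alpha\hat S+1+t^2-2\Psi\big(t+\alpha\|m_s\|_B\,\chi\big)+o(\alpha),\qquad \Psi(s)=V[\alpha\Xi_{ij}+sY_iG_j]. \tag{6}
$$
This formula also holds at $\theta=0$. The function $\Psi$ is convex and does not depend on $\theta$.

Let $\hat t,\hat\chi$ correspond to $\hat\theta$, and put $\hat s=\hat t+\alpha\|m_s\|_B\hat\chi$. We know that $\hat t\le1+o(1)$. For the first claim, it is therefore enough to show that $\hat\chi\to1$ along any subsequence on which $\hat t\ge\delta>0$.

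Comparing $\hat\theta$ with $0$ in (6) gives
$$
\Psi(\hat s)-\Psi(0)\ge\delta^2/2-o(1). \tag{7}
$$
If $\alpha$ stayed bounded below along a further subsequence, Lemma A.1 with $u_i=\hat sY_i/\alpha$ and $v_j=G_j$ would contradict (7). So $\alpha\to0$, and $0<\hat s\le2$ eventually.

By (7) and convexity, $\Psi$ has slope at least $\delta^2/5$ on $[\hat s,\infty)$. Comparing $\hat\theta$ with $\hat t\,\theta_\circ$ in (6) now gives
$$
\tfrac25\,\delta^2\,\alpha\,\|m_s\|_B\,(1-\hat\chi)\le o(\alpha).
$$
Hence $\hat\chi\to1$.

If $\alpha$ is small, (2) and (3) give $\hat J(\theta)-\alpha\hat S=\mathcal T(\nu_f)+o(1)=(1-t)^2+o(1)$. So $\hat t\to1$, and $|\hat\theta-\theta_\circ|\to0$. $\square$

**Proof of Theorem 4.3.** Put $t=\|\theta\|_B$ and $s=\langle\theta,m_t\rangle/t\in[-s_*,s_*]$. The assumptions keep $s_*$ in a compact subset of $(0,\infty)$. The prediction is $W=t(sY'+G)$, where $G$ is a standard Gaussian independent of $Y'$.

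*First stage.* For $y=\pm1$,
$$
(y-w)^2=(1-|w|)^2+4|w|\,\mathbf 1\{y\ne\operatorname{sign}w\}. \tag{8}
$$
Since $W$ is symmetric, $y=\operatorname{sign}w$ is an admissible coupling, and by (8) it is optimal. Write $\varphi=\Phi'$ and $\mu(s)=\mathbb E|s+G|=s(2\Phi(s)-1)+2\varphi(s)$. Then
$$
\mathcal T(\nu_f)=1-\frac{\mu(s)^2}{1+s^2}+(1+s^2)\Big(t-\frac{\mu(s)}{1+s^2}\Big)^2 .
$$
The ratio $\mu(s)^2/(1+s^2)$ is even. It is strictly increasing for $s>0$, because
$$
(1+s^2)\mu'(s)-s\mu(s)=2\Phi(s)-1-2s\varphi(s)>0 .
$$
By (2) and (3), $\hat\theta$ minimizes $\mathcal T(\nu_f)$ up to $o(1)$. Hence $\hat t$ is bounded below and $|\hat s|=s_*-o(1)$. Now $\hat s/s_*$ is the inner product of the unit vectors $B^{1/2}\hat\theta/\hat t$ and $B^{-1/2}m_t/s_*$. With $\hat\varepsilon=\operatorname{sign}\hat s$, it follows that
$$
\hat\theta/\hat t=\hat\varepsilon\,B^{-1}m_t/s_*+o(1). \tag{9}
$$

*Second stage.* Let $f=\langle\hat\theta,\cdot\rangle$. The law $\nu_f$ has a bounded density, so (3) and (8) give $\gamma_{\alpha,f}(y\ne\operatorname{sign}w)\to0$. By Cauchy–Schwarz,
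$$
\mathcal A(f,\gamma_{\alpha,f})=\big\langle m_s,\mathbb E[X'\operatorname{sign}W]\big\rangle+o(1).
$$
A direct computation gives $\mathbb E[X'\operatorname{sign}W]=(2\Phi(\hat s)-1)m_t+2\varphi(\hat s)B\hat\theta/\hat t$. By (9),
$$
\mathcal A(f,\gamma_{\alpha,f})=\hat\varepsilon\,\frac{\mu(s_*)}{s_*}\,\langle m_s,m_t\rangle+o(1).
$$
The same computation for $-f$ gives the opposite value. Since $\nu_{-f}=\nu_f$, the terms $\Gamma_\alpha$ cancel in (2), and
$$
0\ge\hat J(f)-\hat J(-f)=-4\alpha\Big(\hat\varepsilon\,\frac{\mu(s_*)}{s_*}\langle m_s,m_t\rangle+o(1)\Big).
$$
Thus $\hat\varepsilon=\varepsilon$ eventually. The target error is $\Phi(-\hat s)=\Phi(-\varepsilon s_*)+o(1)$. $\square$

## Appendix C. Proof of Theorem 4.2

The assumptions give $\alpha\to0$ and $\zeta=o(\alpha^2)$. We use the whitened variables
$$
S_i=(Y_i,Z_i)\sim\mathcal N(0,I_{d+1}),\qquad b=B^{1/2}\theta,\qquad e=b/|b|,\qquad q=B^{1/2}m_s .
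$$
Let $a$ be the first basis vector of $\mathbb R^{d+1}$. Let $\bar N$ be the matrix with first row $q^\top$, followed by the rows of $N=A^{1/2}B^{1/2}$. Then $\langle X_i,X'_j\rangle=S_i^\top\bar NZ'_j$. For a $(d+1)\times d$ matrix $M$, define
$$
\hat F(M)=\max_\pi\frac1n\sum_iS_i^\top MZ'_{\pi(i)},\qquad F(M)=\mathbb E\hat F(M).
$$

Given $b$, set $M=\alpha\bar N+ab^\top$. The transport step returns a plan $\gamma$ whose cross-moment matrix $\hat C=\sum_{i,j}\gamma_{ij}S_iZ_j'^\top$ satisfies
$$
\langle M,\hat C\rangle=\hat F(M),\qquad \langle M',\hat C\rangle\le\hat F(M')\quad\text{for all }M'. \tag{10}
$$
By (D4) and Cauchy–Schwarz, $\|\hat C\|\le1+o(1)$. The least squares step returns
$$
b^+=\Big(\frac1n\sum_jZ'_jZ_j'^\top\Big)^{-1}\hat C^\top a=\hat C^\top a+o(\alpha). \tag{11}
$$
All the estimates below are uniform over $c\le|b|\le C$ and over optimal plans.

**Step 1: concentration.** With probability tending to one,
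$$
|\hat F(M')-F(M')|\le C\zeta \tag{12}
$$
for all $M'=\alpha\bar N+E$ with $\alpha\le1$, $\operatorname{rank}E\le3$ and $\|E\|\le C$.

To see this, restrict to the event that both data matrices have norm at most $2\sqrt n$. Given such target data, $\hat F(M')$ is $2\|M'\|_F/\sqrt n$-Lipschitz in $(S_i)$. Its expectation over $(S_i)$ is $\|M'\|_F/\sqrt n$-Lipschitz in $(Z'_j)$. Since $\|M'\|_F\le C(1+\alpha\sqrt d)$, Gaussian concentration proves (12) on an $n^{-3}$-net of size $n^{Cd}$. Both $\hat F$ and $F$ are $C$-Lipschitz for the nuclear norm, which extends (12) beyond the net.

**Step 2: the plan correlates only the label and the prediction.** We claim that
$$
\|\hat C-ae^\top\|=o(1). \tag{13}
$$
By (4), $F(\pm\alpha\bar N)=o(1)$. By (D3) in dimension one, $F(ab^\top)=|b|-o(1)$. Subadditivity of $F$, together with (10) and (12), gives
$$
|b|\,a^\top\hat Ce=\hat F(M)-\langle\alpha\bar N,\hat C\rangle\ge|b|-o(1).
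$$
As $\|\hat C\|\le1+o(1)$, this forces $\hat C^\top a=e+o(1)$.

Now take unit vectors $u=(0,u_0)\perp a$ and $v$. Both $F(M)$ and $F(M+\alpha uv^\top)$ are within $C\alpha\rho$ of $F((I-uu^\top)M)$. This follows from Lemma A.1 after dividing by $\alpha$, with the matrix $(I-u_0u_0^\top)N$, the centered variables $\langle u_0,Z_i\rangle$, and $\mathcal G$ generated by the $Y_i$ and $Z'_j$. By (10) and (12),
$$
\alpha\,u^\top\hat Cv\le\hat F(M+\alpha uv^\top)-\hat F(M)=o(\alpha).
$$
Hence $\|(I-aa^\top)\hat C\|=o(1)$, and (13) follows.

**Step 3: rotation invariance gives the next order.** Take a unit vector $v\perp e$ and put $R=ev^\top-ve^\top$. The matrix $O_s=I+(\sin s)R+(1-\cos s)R^2$ is orthogonal. Since the $Z'_j$ are standard Gaussian, $F(MO_s)=F(M)$. The matrix $MO_s-\alpha\bar N$ has rank at most three, so (10) and (12) give
$$
(\sin s)\,\langle MR,\hat C\rangle\le C\zeta+Cs^2 .
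$$
Taking $s=\pm\sqrt\zeta$ yields $|\langle MR,\hat C\rangle|\le C\sqrt\zeta=o(\alpha)$.

On the other hand, (13) gives $\hat Cv=o(1)$ and $\hat Ce=a+o(1)$. Therefore
$$
\langle MR,\hat C\rangle=(Me)^\top\hat Cv-(Mv)^\top\hat Ce=|b|\,\langle\hat C^\top a,v\rangle-\alpha\langle q,v\rangle+o(\alpha).
$$
This holds for every unit $v\perp e$. With (11) and Step 2, we obtain
$$
\langle b^+,e\rangle=1+o(1),\qquad (I-ee^\top)\,b^+=\frac{\alpha}{|b|}\,(I-ee^\top)\,q+o(\alpha). \tag{14}
$$

**Step 4: the trajectory.** Let $b_k=B^{1/2}\theta^k$ and $e_k=b_k/|b_k|$. By (14) and induction, $e_1=e_0+O(\alpha)$ and, uniformly in $k\ge1$,
$$
|b_k|=1+o(1),\qquad e_{k+1}=e_k+\alpha\big(q-\langle q,e_k\rangle e_k\big)+o(\alpha). \tag{15}
$$
This is an Euler scheme for $\dot e=q-\langle q,e\rangle e$. The solution stays in the plane spanned by $e_0$ and $q$. Its cosine $\chi$ with $q$ satisfies $\dot\chi=|q|(1-\chi^2)$, and $|q|=\|m_s\|_B$. At time $\alpha k$, the solution is thus
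$$
B^{1/2}\Big(\chi_k\theta_\circ+\sqrt{1-\chi_k^2}\,\theta_\perp\Big).
$$
The vector field is $C$-Lipschitz on the unit ball. Grönwall's inequality therefore proves the claim uniformly for $k\le H/\alpha$, for every fixed $H$.

For later times, fix $\delta\in(0,1/4)$. Since $\chi_0\ge-1+1/K$, we can choose $H$ so that $\chi_k\ge1-\delta$ whenever $\alpha k\ge H-1$. Put $z_k=\langle e_k,q\rangle/|q|$. By (15),
$$
z_{k+1}-z_k=\alpha|q|(1-z_k^2)+o(\alpha).
$$
These increments are $o(1)$, and for large $d$ they are positive whenever $z_k\in[1-2\delta,1-\delta]$. We have $z_k\ge1-2\delta$ at $k=\lfloor H/\alpha\rfloor$, so this inequality persists for all later $k$. From then on, both the iterate and the claimed trajectory stay within $C\sqrt\delta+o(1)$ of $\theta_\circ$. Letting $\delta\to0$ ends the proof. $\square$

## Appendix D. Comparison and concentration results

**(D1) Sudakov–Fernique inequality with means [14].** Let $(P_\pi)$ and $(Q_\pi)$ be centered Gaussian vectors with the same finite index set. Suppose that $\mathbb E(Q_\pi-Q_{\pi'})^2\le\mathbb E(P_\pi-P_{\pi'})^2$ for all $\pi,\pi'$. Then, for all real numbers $a_\pi$,
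$$
\mathbb E\max_\pi(a_\pi+Q_\pi)\le\mathbb E\max_\pi(a_\pi+P_\pi).
$$

**(D2) Lower tail of a Gaussian norm [15, Lemma 1].** For a standard Gaussian vector $g$,
$$
\mathbb P\big(|Ng|^2\le\tfrac12\|N\|_F^2\big)\le\exp\Big(-\frac{\|N\|_F^2}{16\|N\|^2}\Big).
$$

**(D3) Empirical measures in bounded dimension [6, Theorem 1].** If $\nu$ is $K$-subgaussian in dimension at most $K$, its empirical measure on $n$ points satisfies $\mathbb EW_2^2(\hat\nu_n,\nu)\le Cn^{-c}$.

**(D4) Second moments and Gaussian concentration [16, Chapters 4 and 5].** For $n\ge d$ i.i.d. $K$-subgaussian vectors in $\mathbb R^d$, the empirical second moment matrix is within $C\sqrt{d/n}$ of its mean in operator norm, with probability at least $1-2e^{-d}$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/L^2}$.
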